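# The Split Feasibility Problem in Lebesgue Spaces: Strong Convergence with the Optimal Residual Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the consistent split feasibility problem $x\in C$, $Ax\in D$ for a linear operator $A:L^p\to L^q$ with a known norm bound, where $p,q\in(1,\infty)$ are arbitrary. We use the generalized projection associated with $J_p$ or $J_q$ when the exponent is at most $2$, and the metric projection otherwise. With $O(N)$ projections and evaluations of $A$ and $A^*$, we construct $x^N\in C$ and $y^N\in D$ such that $\|Ax^N-y^N\|=O(1/N)$, independently of the dimension. This order is optimal for deterministic methods. Moreover, $x^N$ converges strongly to the generalized projection of a prescribed point onto the solution set, and the residual is $o(1/N)$ for each fixed problem. A simpler iteration gives the same convergence properties in all the spaces treated by Kawasaki and Manaka.

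## 1. Introduction

Censor and Elfving [1] introduced the split feasibility problem, and Byrne [2] solved it in finite dimensions using only a matrix, its transpose, and two projections. In Banach spaces it reads as follows: Let $A:E\to F$ be bounded and linear; let $C\subset E$ and $D\subset F$ be closed and convex. Find a point of $\Gamma=C\cap A^{-1}(D)$. Schöpfer, Schuster, and Louis [3] extended Byrne's method by means of Bregman projections. Takahashi [4] obtained strong convergence in uniformly convex and smooth spaces by a hybrid method with metric projections.

Kawasaki and Manaka [5] considered the following method with generalized projections, where $D_0=C$:

$$
\begin{cases}
z_n=J_E^{-1}\bigl(J_E-rA^*(J_F-J_F\Pi_D)A\bigr)x_n,\\
C_n=\{z\in C\mid\langle z_n-z,J_Ex_n-J_Ez_n\rangle\ge0\},\\
D_n=\{z\in D_{n-1}\mid\langle x_n-z,J_Ex_1-J_Ex_n\rangle\ge0\},\\
x_{n+1}=\Pi_{C_n\cap D_n}x_1.
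\end{cases}\tag{1}
$$

Their Theorem 22 states that $x_n\to\Pi_\Gamma x_1$ for small $r$. It gives no rate, and the number of constraints in (1) grows with $n$. Its hypotheses require $E$ to be $2$-uniformly convex and $F$ to be $2$-uniformly smooth. For $E=L^p$ and $F=L^q$ of dimension at least two, this means $p\le2\le q$.

Rates can be obtained by applying the accelerated methods of Nemirovskii and Nesterov [6] (see also [7]) to a power of $\operatorname{dist}(Ax,D)$. They give

$$
\operatorname{dist}(Ax_N,D)=O(N^{-\gamma}),\qquad
\gamma=1+\frac1{\max\{p,2\}}-\frac1{\min\{q,2\}}.\tag{2}
$$

To our knowledge, this is the best published dimension-free estimate for general $A$, $C$, and $D$. The exponent equals $1$ only if $p\le2\le q$, and it can be arbitrarily small. For general Hölder smooth objectives these methods are optimal up to logarithms [8], so an improvement must use the structure of the problem.

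Such structure has been exploited in several settings. Hohage and Homann [10] extended the Chambolle–Pock method [9] to $2$-uniformly convex $E$ and $F^*$. Sherman [11] and Jambulapati and Tian [12] obtained the order $1/N$ for box-simplex games, with logarithmic factors and access to the entrywise absolute value of the matrix. Xin and Deng [13] obtained estimates of the corresponding order for $\ell^q$ regression, with Euclidean constants and a power of the dimension.

In this paper, we replace (1) by a method that converges strongly to the same point for **all** $p,q\in(1,\infty)$ and attains the exponent $1$ in (2) (Theorem 12). We assume that $\Gamma\ne\emptyset$ and that a bound for $\|A\|$ is known. Each step uses at most three evaluations of $A$ or $A^*$ and one projection onto each of $C$ and $D$. The type of projection depends on the exponent, as in Definition 5. The remaining work consists of scalar equations that do not involve the operator or the sets. Theorem 13 covers all the spaces of [5, Theorem 22], using $\Pi_C$ and $P_D$. Theorem 14 shows that the exponent $1$ is optimal for every pair $(p,q)$.

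The proof borrows several ideas. The projections are organized by dual averaging [16], with a weighted potential inspired by Sherman's regularizer. The extrapolation is that of [9]. We control its error by Krivine's inequality and Burkholder's function [14]. Burkholder functions were used to design online learning algorithms by Foster, Rakhlin, and Sridharan [15].

## 2. Preliminaries

All spaces are real and all measures are $\sigma$-finite. For $r\in(1,\infty)$, put $r'=r/(r-1)$ and $r^*=\max\{r,r'\}$. A bar denotes an average: $\bar x_n=n^{-1}\sum_{k=1}^nx_k$. Gradients are Gâteaux derivatives. We need the following known facts.

(T1) Let $E$ be reflexive, strictly convex, and smooth, with duality mapping $J_E$, and put
$$V_E(x,y)=\|x\|^2-2\langle x,J_Ey\rangle+\|y\|^2.$$
For a nonempty, closed, and convex set $Q$, the metric projection $P_Qx$ and the generalized projection $\Pi_Qx$ are the unique minimizers on $Q$ of $\|\cdot-x\|$ and $V_E(\cdot,x)$. For all $s\in Q$,
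$$\langle P_Qx-s,J_E(x-P_Qx)\rangle\ge0,\qquad\langle\Pi_Qx-s,J_Ex-J_E\Pi_Qx\rangle\ge0;$$
see [17].

(T2) Let $G$ be a continuous, strictly convex, differentiable function on a reflexive space. Suppose that $G$ is bounded on bounded sets and $G(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Then its Fenchel conjugate $G^*$ has the same properties, and $\nabla G^*=(\nabla G)^{-1}$.

(T3) The subdifferential of a continuous integral functional on $L^r$ with a convex Carathéodory integrand is computed pointwise almost everywhere [18].

(T4) (Krivine; see [19, Theorem 1.f.14].) If $A:L^p\to L^q$ has norm at most $1$, then
$$\Bigl\|\Bigl(\sum_k|Ad_k|^2\Bigr)^{1/2}\Bigr\|_q\le2\Bigl\|\Bigl(\sum_k|d_k|^2\Bigr)^{1/2}\Bigr\|_p$$
for every finite family in $L^p$.

(T5) (Burkholder [14].) For $t\in\mathbb R$ and $S\ge0$, put
$$\beta_r(t,S)=\alpha_r\bigl((r^*-1)|t|-S\bigr)(|t|+S)^{r-1},\qquad\alpha_r=r(1-1/r^*)^{r-1}.$$
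Then $\beta_r(t,S)\le(r^*-1)^r|t|^r-S^r$. If $a,b,a',b'$ are vectors of a Hilbert space with $|b'|\le|a'|$, then $\lambda\mapsto\beta_r(|a+\lambda a'|,|b+\lambda b'|)$ is convex on $\mathbb R$.

**Definition 1.** On $L^r$, put $h(v)=\|v\|^r/r$, $J_rv=\nabla h(v)=|v|^{r-1}\operatorname{sgn}v$, and
$$\Delta(v',v)=h(v')-h(v)-\langle v'-v,J_rv\rangle.$$
The minimizer $\Pi^r_Qv$ of $\Delta(\cdot,v)$ on $Q$ is the generalized projection associated with $J_r$. This is the Bregman projection used in [3].

From now on, $C$ and $D$ are closed and convex, and $\Gamma\neq\emptyset$. We assume $\|A\|\le1$; if $\|A\|\le L$, replace $(A,D)$ by $(A/L,D/L)$. We fix $w\in E$ and write
$$f=V_E(\cdot,w),\qquad z^*=\Pi_\Gamma w.$$
The number $R$ is any upper bound for $\|w\|$ and $\|z^*\|$. It enters the estimates but not the methods.

**Lemma 2.** *Let $E$ be uniformly convex and smooth. If $\operatorname{dist}(c_N,C)+\operatorname{dist}(Ac_N,D)\to0$ and $\limsup f(c_N)\le f(z^*)$, then $c_N\to z^*$.*

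*Proof.* The sequence is bounded, since $f(x)\ge(\|x\|-\|w\|)^2$. By weak lower semicontinuity, every weak cluster point belongs to $\Gamma$ and minimizes $f$ there. Hence $c_N\rightharpoonup z^*$ and $f(c_N)\to f(z^*)$. It follows that $\|c_N\|\to\|z^*\|$, and uniform convexity gives the assertion. ∎

Pointwise estimates like those in the next proof are familiar in $\ell^r$ regression [20].

**Lemma 3.** *Let $r\in(1,2]$, let $\tau=(r-1)/48$, and put*
$$U(v,u)=\frac1r\int(v^2+u^2)^{r/2}\qquad(v,u\in L^r).$$
*Let $\ell$ be the affine tangent of $\tau U$ at $(v,u)$. Then, for all $v',v''\in L^r$,*
$$(\tau U-\ell)(v'',u+v'-v)\le\tfrac12\Delta(v'',v')+\tfrac12\Delta(v',v).\tag{3}$$
*Furthermore, $\Delta(v',v)\le4\|v'-v\|^r$.*

*Proof.* For $a,b\ge0$, put $\kappa(a,b)=(a+b)^{r-2}b^2$, with $\kappa(0,0)=0$. This function is nonincreasing in $a$, nondecreasing in $b$, and at most $b^r$. For $\xi,d$ in $\mathbb R$ or $\mathbb R^2$, let $\delta(\xi,d)$ be the first-order Taylor remainder of $|\cdot|^r/r$ at $\xi$ with increment $d$.

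If $|d|\le|\xi|\ne0$, concavity of $t^{r/2}$ gives $\delta\le\frac12|\xi|^{r-2}|d|^2$. If $|d|\ge|\xi|$, we use $\delta\le2(|\xi|+|d|)^{r-1}|d|$. In both cases,
$$\delta(\xi,d)\le4\kappa(|\xi|,|d|).$$
This proves the last assertion. In $\mathbb R$, the integral form of the remainder also gives $\delta(\xi,d)\ge\frac{r-1}2\kappa(|\xi|,|d|)$.

Now work pointwise, with $b_1=|v'-v|$ and $b_2=|v''-v'|$. Since $|v'|\le|v|+b_1$,
$$\kappa(|v|,|v''-v|)\le\kappa(|v|,b_1+b_2)\le2\kappa(|v|,b_1)+2\kappa(|v'|,b_2).$$
Consequently,
$$
\begin{aligned}
\delta\bigl((v,u),(v''-v,v'-v)\bigr)&\le4\kappa(|v|,|v''-v|)+4\kappa(|v|,b_1)\\
&\le12\kappa(|v|,b_1)+8\kappa(|v'|,b_2).
\end{aligned}
$$
Integrating and using the lower bound for $\delta$, we obtain (3). ∎

By (T5), $\beta_r$ is convex in its first variable. We write $\partial\beta_r$ for the subdifferential in that variable.

**Lemma 4.** *Let $r\in(1,\infty)$. Then the following hold.*

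(i) *If $\xi\in\partial\beta_r(t,S)$, then $|\xi|\le K_r(|t|+S)^{r-1}$, where $K_r$ depends only on $r$, and*
$$\beta_r\bigl(t+d,\sqrt{S^2+d^2}\bigr)\ge\beta_r(t,S)+\xi d\qquad(d\in\mathbb R).$$

(ii) *For fixed $t_0$ and $S$, the mapping $t\mapsto\partial\beta_r\bigl(t,\sqrt{S^2+(t-t_0)^2}\bigr)$ is the subdifferential of a nonnegative convex function $\gamma_r(\cdot\,;t_0,S)$ that vanishes at $0$.*

*Proof.* For $t\neq0$ and $m=|t|+S$, differentiation gives
$$\partial\beta_r(t,S)=\alpha_r\,m^{r-2}\bigl((r^*-r)m+r^*(r-1)|t|\bigr)\operatorname{sgn}t.\tag{4}$$
At $t=0$, the subdifferential is the interval between the one-sided limits. This gives the bound in (i).

By (T5), applied to the vectors $(t+\lambda d,0)$ and $(S,\lambda d)$, the function $\lambda\mapsto\beta_r(t+\lambda d,\sqrt{S^2+\lambda^2d^2})$ is convex. If $S>0$, its second argument is $S+O(\lambda^2)$, so its right derivative at $0$ is at least $\xi d$. This proves (i) for $S>0$. The case $S=0$ follows by a limit, since $\beta_r(\cdot,0)$ is differentiable.

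On $m\ge|t|$, the absolute value of (4) is nondecreasing in each of $|t|$ and $m$. This is clear for $r\ge2$. For $r<2$, its derivative in $m$ is $\alpha_rr(2-r)m^{r-3}(m-|t|)\ge0$. Moreover, $m(t)=|t|+\sqrt{S^2+(t-t_0)^2}$ is nondecreasing in $|t|$ on each half-line. Thus the mapping in (ii) is monotone, is continuous away from $0$, and fills its jump at $0$ with an interval containing $0$. Its primitive is the required function. ∎

## 3. Estimates for Approximate Solutions

We first describe how a single set is handled. The rule receives points $z_n$ one at a time and uses one projection for each.

**Definition 5.** Let $Q\subset L^p$ be nonempty, closed, and convex, and let $c\in L^p$. Put $r=\min\{p,p'\}$, and take $h,\Delta,U,\tau$ on $L^r$ as above.

- If $p\le2$, let $\varphi$ be $0$ on $Q$ and $+\infty$ elsewhere, and let $v_0=c$.
- If $p>2$, let $\varphi(v)=\sup_{z\in Q}\langle z-c,v\rangle$, and let $v_0=0$.

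Put $u_0=0$ and $\xi_0=(1-\tau)J_rv_0$. Before step $n\geq1$, define
$$G_n(b)=\tau U(v_{n-1},u_{n-1}+v_{n-1}-b),\qquad
H_n(z)=\begin{cases}G_n(z),&p\le2,\\G_n^*(z-c),&p>2.\end{cases}$$
Given $z_n\in L^p$, put $\zeta_n=\nabla H_n(z_n)$. Let $(b_n,b_n^*)=(z_n,\zeta_n)$ if $p\le2$, and $(b_n,b_n^*)=(\zeta_n,z_n-c)$ if $p>2$. By (T2), $b_n^*=\nabla G_n(b_n)$ in both cases. Then put
$$
\begin{cases}
\xi_n=\xi_{n-1}+b_n^*,\\
a_n=\tau\nabla_1U(v_{n-1},u_{n-1}+v_{n-1}-b_n),\\
v_n=\operatorname{argmin}_v\{h(v)+n\varphi(v)-\langle v,\xi_n+a_n\rangle\},\\
u_n=u_{n-1}+v_n-b_n,
\end{cases}\tag{5}
$$
where $\nabla_1$ is the gradient in the first variable. We call this the *projection rule for $Q$ with center $c$*.

The minimization in (5) is one projection. If $p\le2$, then $v_n=\Pi_Q^pJ_p^{-1}(\xi_n+a_n)$, and we put $\hat z_n=\bar v_n$. If $p>2$, then $\xi_n=n(\bar z_n-c)$, and we put $\hat z_n=P_Q(\bar z_n+a_n/n)$. In this case
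$$v_n=J_p\bigl(n(\bar z_n-\hat z_n)+a_n\bigr).\tag{6}$$
Indeed, for this $v_n$, (T1) gives $\hat z_n-c\in\partial\varphi(v_n)$, and $J_rv_n+n(\hat z_n-c)=\xi_n+a_n$. In both cases $\hat z_n\in Q$.

**Lemma 6.** *Let $s\in Q$ with $\|s\|\le R$. Put $L_p=4$ if $p\le2$, and $L_p=\tau^{1-p}$ if $p>2$. For arbitrary inputs $z_k$,*
$$W_n:=L_p\|s-c\|^p+\sum_{k=1}^n\langle z_k-s,\zeta_k\rangle\ge0.$$
*If $W_k\le M$ for all $k\le n$, then $n\|\bar z_n-\hat z_n\|\le K(M^{1/p}+M^{1/2})$, where $K$ depends only on $p$ and $R$.*

*Proof.* Put
$$\Psi_n(v)=h(v)+n\varphi(v)-\langle v,\xi_n\rangle-\tau U(v,u_n),$$
omitting the term $n\varphi$ when $n=0$, and put
$$m_n=\Psi_0(v_0)+\sum_{k=1}^n\bigl(\varphi(v_k)-\langle b_k,b_k^*\rangle\bigr).$$
We claim that
$$\Psi_n(v)\ge m_n+\tfrac12\Delta(v,v_n)\qquad(v\in L^r).\tag{7}$$
For $n=0$, this follows from $\Psi_0(v)-\Psi_0(v_0)=(1-\tau)\Delta(v,v_0)$.

Suppose that (7) holds for $n-1$. Let $\ell_n$ be the tangent of $\tau U$ at $(v_{n-1},u_{n-1}+v_{n-1}-b_n)$. Its slopes are $a_n$ and $-b_n^*$. Hence $v_n$ minimizes
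$$\Phi_n(v)=h(v)+n\varphi(v)-\langle v,\xi_n\rangle-\ell_n(v,u_n).$$
Since $\Phi_n-h$ is convex, $\Phi_n(v)\ge\Phi_n(v_n)+\Delta(v,v_n)$. We also have $\ell_n\le\tau U$ and
$$\ell_n(v_n,u_n)=\ell_n(v_n,u_{n-1})-\langle v_n-b_n,b_n^*\rangle.$$
Therefore,
$$\Phi_n(v_n)\ge\Psi_{n-1}(v_n)+\varphi(v_n)-\langle b_n,b_n^*\rangle\ge m_n+\tfrac12\Delta(v_n,v_{n-1}).$$
Finally, Lemma 3 gives
$$\Psi_n(v)\ge\Phi_n(v)-\tfrac12\Delta(v,v_n)-\tfrac12\Delta(v_n,v_{n-1}).$$
These inequalities prove (7).

*The case $p\le2$.* Taking $v=s$ in (7), we obtain
$$\tau\bigl(U(s,u_n)-h(s)\bigr)\le(1-\tau)\Delta(s,c)+\sum_{k=1}^n\langle z_k-s,\zeta_k\rangle\le W_n.$$
By the reverse Minkowski inequality in $L^{p/2}$ and concavity,
$$U(s,u_n)-h(s)\ge\frac{(\|s\|^2+\|u_n\|^2)^{p/2}-\|s\|^p}{p}\ge\frac12(\|s\|^2+\|u_n\|^2)^{p/2-1}\|u_n\|^2.$$
Thus $W_n\ge0$. Since $u_n=n(\hat z_n-\bar z_n)$, the estimate follows by considering $\|u_n\|\ge\|s\|$ and $\|u_n\|<\|s\|$ separately.

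*The case $p>2$.* We have $\varphi(v_k)\ge\langle s-c,v_k\rangle$, $\sum_{k\le n}v_k=u_n+\sum_{k\le n}\zeta_k$, and $\Delta(0,v_n)=\|v_n\|^r/p$. Taking $v=0$ in (7) and using Young's inequality, we obtain
$$\frac{\|v_n\|^r}{2p}\le\sum_{k=1}^n\langle z_k-s,\zeta_k\rangle-\langle s-c,u_n\rangle-\tau h(u_n)\le W_n.$$
Since $r\le2$, we have $|a_n|\le|v_{n-1}|^{r-1}$ pointwise. Hence (6) gives
$$n\|\bar z_n-\hat z_n\|\le\|v_n\|^{r-1}+\|v_{n-1}\|^{r-1}\le2(2pM)^{1/p}.\qquad∎$$

Next we construct the functionals that allow $A$ and $A^*$ to be evaluated explicitly.

**Definition 7.** Let $r\in(1,\infty)$ and let $t_0=0,t_1,t_2,\ldots\in L^r$. Put $S_0=0$ and
$$S_n=\Bigl(\sum_{k=1}^n(t_k-t_{k-1})^2\Bigr)^{1/2},\qquad M_n(t)=\int\gamma_r(t;t_{n-1},S_{n-1}).$$
We call $M_n$ the *Burkholder functionals* of the sequence. By Lemma 4, $M_n$ is nonnegative, convex, and continuous on $L^r$. It depends only on $t_0,\dots,t_{n-1}$.

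**Lemma 8.** *Let $Z_0=0$ and $Z_k\in\partial M_k(t_k)$. Then, for all $s\in L^r$ and $n\ge0$,*
$$\sum_{k=1}^n\langle t_k-s,Z_k-Z_{k-1}\rangle\ge\bigl\|\bigl(S_n^2+(s-t_n)^2\bigr)^{1/2}\bigr\|^r-(r^*-1)^r\|s\|^r.$$

*Proof.* By (T3) and Lemma 4(ii), $Z_k\in\partial\beta_r(t_k,S_k)$ almost everywhere. This also holds for $k=0$. Replace $t_{n+1}$ by $s$. Summation by parts shows that the left side is $-\sum_{k=0}^n\langle t_{k+1}-t_k,Z_k\rangle$. By Lemma 4(i), this is at least $-\int\beta_r(s,S_{n+1})$. The first assertion of (T5) completes the proof. ∎

The following identity does not depend on the geometry of the spaces.

**Lemma 9.** *Let $x_0\in E$, $Z_0\in E^*$, and $g_0=Z_0'=0$. Suppose that, for $k\ge1$, the points $x_k\in E$, $y_k\in F$, $\zeta_k\in E^*$, and $\nu_k\in F^*$ satisfy*
$$
\begin{cases}
Z_k'=\eta(g_{k-1}+Ax_{k-1}-y_k),\\
Z_k=Z_{k-1}-\zeta_k-\varepsilon\nabla f(x_k)-\eta A^*\nu_k,\\
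g_k=g_{k-1}+Ax_k-y_k.
\end{cases}\tag{8}
$$
*Let $n\ge0$ and $l\in\{n,n+1\}$. Then*
$$
\begin{aligned}
&\sum_{k=1}^n\langle x_k-z^*,Z_k-Z_{k-1}+\zeta_k+\varepsilon\nabla f(x_k)\rangle\\
&\quad+\sum_{k=1}^l\langle Z_k'-Z_{k-1}'+\eta(y_k-Az^*),\nu_k\rangle
=\eta\sum_{k=1}^l\langle Ad_k,d_k'\rangle,
\end{aligned}\tag{9}
$$
*where $d_k=x_k-x_{k-1}$ for $k\le n$, $d_{n+1}=z^*-x_n$, $d_k'=\nu_{k+1}-\nu_k$ for $k<l$, and $d_l'=-\nu_l$.*

*Proof.* Put $d_0=0$ and replace $x_{n+1}$ by $z^*$. The first sum equals $-\eta\sum_{k\le l}\langle A(x_k-z^*),\nu_k\rangle$. The second equals $\eta\sum_{k\le l}\langle A(x_{k-1}+d_{k-1}-z^*),\nu_k\rangle$. Their total is $\eta\sum_{k\le l}\langle A(d_{k-1}-d_k),\nu_k\rangle$, and summation by parts gives (9). ∎

**Definition 10.** Let $E=L^p$ and $F=L^q$. Let $c\in E$, $\rho>0$, $\theta\in(0,1]$, and $\varepsilon\ge0$, and put
$$\eta=\tfrac18\theta\rho^{1/q-1/p}.$$
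The *run with parameters $(c,\rho,\theta,\varepsilon)$* starts from $x_0=c$, with $\nu_0,g_0,Z_0,Z_0'$ equal to zero. It uses:

- the projection rule for $C$ with center $c$, inputs $x_n$, functions $H_n$, and outputs $\hat x_n\in C$;
- the projection rule for $D$ with center $Ac$, inputs $y_n$, functions $H_n'$, and outputs $\hat y_n\in D$;
- the Burkholder functionals $M_n$ of $\{x_n-c\}\subset L^p$ and $M_n'$ of $\{\nu_n\}\subset L^{q'}$.

Step $n$ is
$$
\begin{cases}
\nu_n=\operatorname{argmin}_\nu\{(H_n')^*(\eta\nu)+M_n'(\nu)-\eta\langle g_{n-1}+Ax_{n-1},\nu\rangle\},\\
y_n=\nabla(H_n')^*(\eta\nu_n),\\
x_n=\operatorname{argmin}_x\{H_n(x)+M_n(x-c)+\varepsilon f(x)+\langle x,\eta A^*\nu_n-Z_{n-1}\rangle\}.
\end{cases}\tag{10}
$$
It is followed by (8), with $\zeta_n=\nabla H_n(x_n)$, and by the updates of the two projection rules.

By (T2), both minimizers exist and are unique. Their optimality conditions are
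$$Z_n\in\partial M_n(x_n-c),\qquad Z_n'\in\partial M_n'(\nu_n),\qquad\nabla H_n'(y_n)=\eta\nu_n.\tag{11}$$
In (10), $A$ and $A^*$ act only on vectors that are already known. If $\varepsilon=0$, both minimizations separate into one-dimensional convex problems, one at each point of the measure space. If $\varepsilon>0$, there is one further scalar unknown, namely $\|x_n\|$. A run stores a bounded number of vectors.

Put
$$
\begin{aligned}
e(c)&=\bigl((p^*-1)^p+L_p\bigr)\|z^*-c\|^p+L_q\|z^*-c\|^q,\\
\chi(\rho)&=\rho^{1/p}+\rho^{1/q}+\rho^{1/2}.
\end{aligned}
$$

**Theorem 11.** *In the setting of Definition 10, suppose that $e(c)+\varepsilon Nf(z^*)\le\rho$. Then, for $1\le n\le N$,*
$$n\|A\hat x_n-\hat y_n\|+n\|\bar x_n-\hat x_n\|+\|\hat x_n-c\|\le K_1\chi(\rho)/\theta,\tag{12}$$
$$\varepsilon n\bigl(f(\bar x_n)-f(z^*)\bigr)\le e(c)+\theta\rho,\tag{13}$$
*where $K_1$ depends only on $p$, $q$, and $R$.*

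*Proof.* Put
$$
\begin{aligned}
\sigma_n&=\Bigl\|\Bigl(\sum_{k=1}^n(x_k-x_{k-1})^2+(z^*-x_n)^2\Bigr)^{1/2}\Bigr\|_p,\\
\sigma_l'&=\Bigl\|\Bigl(\sum_{k=1}^l(\nu_k-\nu_{k-1})^2+\nu_l^2\Bigr)^{1/2}\Bigr\|_{q'}.
\end{aligned}
$$
By the Cauchy–Schwarz and Hölder inequalities and (T4), the right side of (9) is at most $2\eta\sigma_n\sigma_l'$.

Let $W_n$ and $W_l'$ be the quantities of Lemma 6 for $C$ and $D$, with $s=z^*$ and $s=Az^*$, respectively. In view of (11), Lemma 8 applies to $\{x_k-c\}$ with $s=z^*-c$, and to $\{\nu_k\}$ with $s=0$. Using also the convexity of $f$, we obtain from (9)
$$W_n+W_l'+\sigma_n^p+(\sigma_l')^{q'}+\varepsilon\sum_{k=1}^n\bigl(f(x_k)-f(z^*)\bigr)\le e(c)+2\eta\sigma_n\sigma_l'\tag{14}$$
for $l\in\{n,n+1\}$.

Put $\lambda_n=\rho^{-1/p}\sigma_n$ and $\lambda_l'=\rho^{-1/q'}\sigma_l'$. Then $2\eta\sigma_n\sigma_l'=\theta\rho\lambda_n\lambda_l'/4$. Since $W_n$, $W_l'$, and $f$ are nonnegative, the hypothesis gives
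$$\lambda_n^p+(\lambda_l')^{q'}\le1+\tfrac14\lambda_n\lambda_l'\qquad(l\in\{n,n+1\},\ l\le N).$$
If one of $\lambda_n,\lambda_l'$ is at most $2$, then so is the other, because $t^r>1+t/2$ for $t>2$ and $r>1$. We have $\lambda_0'=0$. Passing successively through $\lambda_0,\lambda_1',\lambda_1,\lambda_2',\ldots$, we conclude that all these numbers are at most $2$.

The right side of (14) is therefore at most $e(c)+\theta\rho$. Jensen's inequality gives (13). We also obtain $W_n,W_n'\le2\rho$ for all $n\le N$, so Lemma 6 yields
$$n\|\bar x_n-\hat x_n\|+n\|\bar y_n-\hat y_n\|\le K\chi(\rho).$$
Here and below, $K$ denotes constants depending only on $p,q,R$.

By Lemma 4(i), $\|Z_n'\|\le K(\sigma_n')^{q'-1}\le K\rho^{1/q}$. Since $g_n=Z_n'/\eta+A(x_n-x_{n-1})$,
$$n\|A\bar x_n-\bar y_n\|=\|g_n\|\le K\rho^{1/p}/\theta.$$
Finally, $\|x_k-z^*\|\le\sigma_k\le2\rho^{1/p}$ for $0\le k\le N$, so $\|\bar x_n-c\|\le4\rho^{1/p}$. The triangle inequality now gives (12). ∎

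## 4. Strong Convergence Theorems with Residual Rates

For $N\in\mathbb N$, we construct $(x^N,y^N)$ in two stages. The first approaches $z^*$. The second reduces the residual while moving only a short distance, and it finds a suitable $\rho$ by the usual doubling device. Put
$$\omega(\rho)=\rho+\rho^{1/(p+q)}.$$

*Stage 1.* Perform $N$ steps of the run with parameters $(w,N^{1/2},N^{-1/2},N^{-3/4})$, and put $c_N=\bar x_N$.

*Stage 2.* For $j=0,1,\ldots$, start a new run with parameters $(c_N,\rho_j,1,0)$, where $\rho_j=2^j/N$. Accept its step $n$ if
$$n\|A\hat x_n-\hat y_n\|+\|\hat x_n-c_N\|\le\omega(\rho_j).\tag{15}$$
At the first rejection, discard that step and pass to run $j+1$. Stop when $N$ steps in total have been accepted. Let $n_j$ be the number of accepted steps of run $j$, and let $(\hat x^{(j)},\hat y^{(j)})$ be its last accepted pair. Put
$$(x^N,y^N)=\sum_{j:\,n_j>0}\frac{n_j}N\,(\hat x^{(j)},\hat y^{(j)}).\tag{16}$$

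**Theorem 12.** *Let $p,q\in(1,\infty)$; let $C\subset L^p$ and $D\subset L^q$ be closed and convex; let $A:L^p\to L^q$ be linear with $\|A\|\le1$; let $w\in L^p$. Suppose that $\Gamma=C\cap A^{-1}(D)\ne\emptyset$, and let $R\ge\max\{\|w\|,\|\Pi_\Gamma w\|\}$. Then (16) is well defined, $(x^N,y^N)\in C\times D$, and the following hold.*

(i) *$x^N$ converges strongly to $\Pi_\Gamma w$.*

(ii) *$N\|Ax^N-y^N\|\to0$.*

(iii) *There exist $K$ and $N_0$, depending only on $p,q,R$, such that for $N\ge N_0$ the construction takes at most $3N$ steps and*
$$\|Ax^N-y^N\|\le K/N.$$

*Proof.* In Stage 1, the hypothesis of Theorem 11 reads $e(w)+N^{1/4}f(z^*)\le N^{1/2}$. It holds for $N\ge N_0(p,q,R)$. For such $N$, (12) and (13) give
$$
\begin{gathered}
\operatorname{dist}(c_N,C)+\operatorname{dist}(Ac_N,D)\le2K_1N^{-1/2}\chi(N^{1/2}),\\
f(c_N)\le f(z^*)+(e(w)+1)N^{-1/4}.
\end{gathered}
$$
Since $\chi(\rho)=o(\rho)$ as $\rho\to\infty$, Lemma 2 shows that $c_N\to z^*$. Hence $e(c_N)\to0$. The second inequality also bounds $\|c_N\|$, and therefore $e(c_N)$, in terms of $p,q,R$.

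We turn to Stage 2. The three exponents in $\chi$ lie strictly between $1/(p+q)$ and $1$. Thus there is $\delta=\delta(p,q,R)\in(0,1)$ such that $K_1\chi(\rho)\le\omega(\rho)$ whenever $\rho\le\delta$ or $\rho\ge1/\delta$. By Theorem 11, no step of run $j$ is rejected if $\rho_j$ lies in one of these ranges and $\rho_j\ge e(c_N)$.

Consequently, Stage 2 terminates for every $N$, and the index $j_N$ of its last run satisfies
$$\rho_{j_N}\le2\max\{e(c_N),1/\delta\}.\tag{17}$$
For all large $N$, we have $\max\{2e(c_N),1/N\}\le\delta$, and then
$$\rho_{j_N}\le\max\{2e(c_N),1/N\}\to0.\tag{18}$$

By convexity, $(x^N,y^N)\in C\times D$. From (15), (16), and the geometric growth of $\rho_j$,
$$\|x^N-c_N\|\le\omega(\rho_{j_N}),\qquad N\|Ax^N-y^N\|\le\sum_{j\le j_N}\omega(\rho_j)\le K\omega(\rho_{j_N}).$$
Now (18) gives (i) and (ii), and (17) gives the estimate in (iii). The number of steps is $2N+j_N$, and $2^{j_N}\le KN$ by (17). It is at most $3N$ after enlarging $N_0$. ∎

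We next consider the spaces of [5, Theorem 22]. The conditions $(*1)$ and $(*2)$ there bound the functions in the convexity and smoothness inequalities uniformly in the radius of the ball. By homogeneity, they make $J_F^{-1}$ strongly monotone and give $\langle J_E^{-1}\xi-J_E^{-1}\xi',\xi-\xi'\rangle\le L\|\xi-\xi'\|^2$ for some $L$. Integration along segments, followed by conjugation in the case of $E$, gives $\mu>0$ such that
$$V_E(x,x')\ge\mu\|x-x'\|^2,\qquad V_{F^*}(\nu,\nu')\ge\mu\|\nu-\nu'\|^2\tag{19}$$
for all $x,x'\in E$ and $\nu,\nu'\in F^*$.

Here we can use an iteration of the type studied in [9, 10]. With $\eta=\mu/2$, $x_0=c$, and $g_0=0$, put
$$
\begin{cases}
y_n=P_D(g_{n-1}+Ax_{n-1}),\\
\nu_n=\eta J_F(g_{n-1}+Ax_{n-1}-y_n),\\
x_n=\Pi_CJ_E^{-1}\bigl((J_Ex_{n-1}+2\varepsilon J_Ew-\eta A^*\nu_n)/(1+2\varepsilon)\bigr),\\
g_n=g_{n-1}+Ax_n-y_n.
\end{cases}\tag{20}
$$

**Theorem 13.** *Let $E$ be uniformly convex and smooth; let $F$ be reflexive, strictly convex, and smooth; let $\|A\|\le1$. Suppose that (19) holds and $\Gamma\ne\emptyset$. Let $c_N$ be the average $\bar x_N$ of (20) with $(c,\varepsilon)=(w,1)$. Let $(x^N,y^N)$ be the pair $(\bar x_N,\bar y_N)$ of (20) with $(c,\varepsilon)=(c_N,0)$. Then $(x^N,y^N)\in C\times D$, and (i)–(iii) of Theorem 12 hold with constants depending only on $\mu$ and $R$.*

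*Proof.* Put $\nu_0=0$, $Z_n=J_Ex_n$, and $Z_n'=J_F^{-1}\nu_n$, and define $\zeta_n$ by (8). By (T1), $\langle x_n-z^*,\zeta_n\rangle\ge0$ and $\langle y_n-Az^*,\nu_n\rangle\ge0$. This time, put
$$\sigma_n^2=\sum_{k=1}^n\|x_k-x_{k-1}\|^2+\|z^*-x_n\|^2,\qquad(\sigma_n')^2=\sum_{k=1}^n\|\nu_k-\nu_{k-1}\|^2+\|\nu_n\|^2.$$
For $l=n$, the right side of (9) is at most $\eta\sigma_n\sigma_n'$. On the left side, we use
$$2\langle x_k-z^*,Z_k-Z_{k-1}\rangle=V_E(z^*,x_k)+V_E(x_k,x_{k-1})-V_E(z^*,x_{k-1}),$$
its analogue in $F^*$ with $0$ in place of $z^*$, and (19). This gives
$$\frac\mu4\bigl(\sigma_n^2+(\sigma_n')^2\bigr)+\varepsilon n\bigl(f(\bar x_n)-f(z^*)\bigr)\le\frac12V_E(z^*,c).$$
Moreover, $\|g_n\|\le\sigma_n'/\eta+\sigma_n$ and $\|x_n-z^*\|\le\sigma_n$.

In the first run, it follows that $\|g_N\|=O(\sqrt N)$ and $f(c_N)\le(1+1/(2N))f(z^*)$. Thus $\|c_N\|$ is bounded in terms of $R$, and $c_N\to z^*$ by Lemma 2. In the second run, we obtain
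$$N\|Ax^N-y^N\|+\|x^N-z^*\|\le K(\mu)\,V_E(z^*,c_N)^{1/2}.$$
Since $V_E(z^*,c_N)\le2\|z^*-c_N\|(\|z^*\|+\|c_N\|)$, all assertions follow. ∎

The lower bound is a transfer of Nemirovsky's Hilbert space argument [21].

**Theorem 14.** *Let $E=L^p[0,1]$ and $F=L^q[0,1]$, where $p,q\in(1,\infty)$. There is $\kappa_0=\kappa_0(p,q)>0$ with the following property. Suppose that a deterministic method knows $C$ and $D$ and accesses $A$ only through at most $n$ evaluations of $A$ or $A^*$. Then there is a problem with $\|A\|\le1$ and a solution of norm at most $1$ on which its output $x$ satisfies*
$$\operatorname{dist}(Ax,D)\ge\kappa_0/(n+2).$$

*Proof.* By Khintchine's inequality, there are a contraction $\pi:E\to\ell^2$ with a bounded linear right inverse $\iota$, and a contraction $\jmath:\ell^2\to F$ that is bounded below. Put $m=n+2$. For orthonormal $e_1,\dots,e_m$ and $e_{m+1}=0$, define
$$T=\frac12\sum_{i=1}^m\langle\cdot,e_i\rangle(e_i-e_{i+1}),\qquad b=\frac{e_1}{2\sqrt m\,\|\iota\|}.$$
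Let $A=\jmath T\pi$, $C=E$, and $D=\{\jmath b\}$. Then $\|A\|\le1$, and $\iota(\sum_ie_i)/(\sqrt m\|\iota\|)$ is a solution of norm at most $1$.

Fix $e_1$ in advance; we may assume that exactly $n$ evaluations are made. The $k$th requires $Th_k$ or $T^*h_k$ for some $h_k\in\ell^2$. Choose $e_{k+1}$ orthogonal to $e_1,\dots,e_k,h_1,\dots,h_k$. The answer then depends only on $e_1,\dots,e_{k+1}$. After the output $x$ is produced, choose $e_m$ orthogonal to all previous vectors and to $\pi x$. Then $\langle T\pi x,\sum_ie_i\rangle=0$, and hence $\|T\pi x-b\|\ge1/(2m\|\iota\|)$. Since $\jmath$ is bounded below, the assertion follows. ∎

*Remark 15.* Carrying out the construction for $N=1,2,4,\ldots$ gives a single strongly convergent sequence with the same residual order in the total number of steps. The rates concern the residual; no rate is asserted for $\|x^N-z^*\|$. The scalar problems in (10) are assumed to be solved exactly. For $q>2$, and in Theorem 13, we use the metric projection onto $D$, as in [3, 4]. We do not claim the order $1/N$ there when only $\Pi_D$ is available, nor for arbitrary pairs of uniformly convex spaces.
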